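# BELLMAN'S OPTIMALITY CONDITION FOR MEASURABLE STOCHASTIC SYSTEMS AND A CHARACTERIZATION OF ORLICZ SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider discrete-time systems with multivalued dynamics and Polish state spaces on an arbitrary filtered probability space. The data need only be jointly measurable, or more generally semianalytic. Feasible programs have a payoff with integrable negative part, and may also be confined to a class defined by finiteness of integrals, such as $L^p$, $L^\infty$ or an Orlicz space. With no compactness, continuity, convexity or integrable bound on the data, we construct pointwise Bellman functions. A feasible program of finite value is optimal if and only if it satisfies Bellman's equation and, for an infinite horizon, a transversality condition. Conversely, among rearrangement invariant Banach function spaces with the Fatou property, the Orlicz spaces are the only spaces of programs for which a pointwise Bellman condition always holds.

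*Mathematics Subject Classification*: 93E20, 90C39, 28B20, 46E30

*Key words*: Bellman function, semianalytic integrand, measurable selection, Orlicz space

**1. Introduction.** This paper concerns the range of validity of the pointwise form of Bellman's optimality condition. Papageorgiou [12, Theorem 3.1] proved that it is necessary and sufficient for finite horizon systems $x_{k+1}\in F_{k+1}(\omega,x_k)$ with an additive criterion. He assumed that the $F_k$ are compact valued and upper semicontinuous, and that the utilities are upper semicontinuous with integrable upper bounds. Related results go back to Rockafellar-Wets [15] and Evstigneev [8]. For semicontinuous data in finite dimensions, Pennanen-Perkkiö-Rásonyi [14] replaced compactness by a recession condition, and Pennanen-Perkkiö [13] relaxed the integrable bound in the convex case. Šmíd [16] gives sufficient conditions for general criteria on a Borel probability space.

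For canonical Borel models, it is classical that semianalytic functions can replace semicontinuity; see Blackwell-Freedman-Orkin [4], Bertsekas-Shreve [3], El Karoui-Tan [7] and Yu [18]. The dynamic programming arguments of that theory rely on the free concatenation of strategies. This fails under integrability requirements, and the usual recursion can then reject an optimal program.

Our main result, Theorem 3.1, removes the compactness, semicontinuity, boundedness, additivity and finite horizon hypotheses of [12]. It keeps the filtration arbitrary and allows integrability restrictions on the programs. For a finite horizon, Proposition 3.3 gives the corrected recursion. Section 4 treats control systems. Theorem 5.1 shows that, among rearrangement invariant Banach function spaces, our restrictions are exactly those that a pointwise theory can accommodate. Optimal programs need not exist in this generality, and we obtain them only under the additional hypotheses of Corollary 3.2.

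**2. Preliminaries.** Let $(\Omega,\Sigma,\mu)$ be a complete probability space. All sub-$\sigma$-fields contain the null sets, and relations between random variables hold $\mu$-a.e. For a Polish space $Y$, $L^0(\mathcal G,Y)$ is the set of $\mathcal G$-measurable maps into $Y$, and $\mathcal P(Y)$ is the Polish space of Borel probabilities on $Y$. We abbreviate $f(\omega,y(\omega))$ to $f(y)$.

We use the convention $\infty-\infty=-\infty$, also for integrals, and set $E^{\mathcal G}Z=E^{\mathcal G}Z^+-E^{\mathcal G}Z^-$. This operation is monotone, and $E^{\mathcal G}(a+Z)=a+E^{\mathcal G}Z$ for $\mathcal G$-measurable $a<\infty$. On the set $\{E^{\mathcal G}Z^-<\infty\}$, the tower property holds for $Z$, and monotone convergence holds for increasing sequences above $Z$. To see this, restrict to the sets $\{E^{\mathcal G}Z^-\le n\}$.

A function $f$ from a Polish space to $[-\infty,\infty]$ is upper semianalytic (*u.s.a.*) if every set $\{f>r\}$ is analytic. The following facts are in [3, Section 7.7], in particular Lemma 7.30 and Propositions 7.47–7.49.

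**Theorem 2.1.** *U.s.a. functions are universally measurable. They are stable under sums, countable suprema and infima, and Borel substitutions. If $C,Y$ are Polish and $f$ is u.s.a. on $C\times Y$, then $\sup_y f(c,y)$ is u.s.a. on $C$, and $\int f(c,y)\,p(dc)$ is u.s.a. on $\mathcal P(C)\times Y$. Every analytic subset of $C\times Y$ contains the graph of a universally measurable map defined on its projection to $C$.*

Call $f:\Omega\times Y\to[-\infty,\infty]$ a "$\mathcal G$-integrand" if $f(\omega,y)=\hat f(\zeta(\omega),y)$, where $\hat f$ is u.s.a. and $\zeta$ is a $\mathcal G$-measurable map into a Polish space. A set is "$\mathcal G$-analytic" if its indicator is a $\mathcal G$-integrand. Every $\mathcal G\times\mathcal B(Y)$-measurable function is a $\mathcal G$-integrand, since it involves only countably many sets of $\mathcal G$.

Countably many integrands can be written with a common $\zeta$. Hence integrands are stable under sums, countable suprema and infima, and partial suprema. An integrand remains one if it is redefined as $-\infty$ outside a $\mathcal G$-analytic set.

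**Lemma 2.1.** *If $f$ is a $\mathcal G$-integrand and $m(\omega)=\sup_y f(\omega,y)$, then $m=\operatorname{ess\,sup}\{f(y):y\in L^0(\mathcal G,Y)\}$. If the supremum is attained for almost all $\omega$, then $m=f(y)$ for some $y\in L^0(\mathcal G,Y)$.*

Proof. By Theorem 2.1 and completeness, $m$ and all $f(y)$ are $\mathcal G$-measurable. The set $\{(c,a,y):\hat f(c,y)\ge a\}$, with $a\in[-\infty,\infty]$, is analytic. Let $\sigma(c,a)$ be a universally measurable selector of it. For the first claim use the maps $\sigma(\zeta,\min\{m-1/i,i\})$, $i\geq1$. For the second use $\sigma(\zeta,m)$. Q.E.D.

For jointly measurable functions, conditional expectations of the next kind are due to Dynkin-Evstigneev [5].

**Lemma 2.2.** *If $f=\hat f(\zeta,\cdot)$ is a $\Sigma$-integrand and $\pi$ is a regular conditional law of $\zeta$ given $\mathcal G$, then $g(\omega,y)=\int\hat f(c,y)\,\pi(\omega)(dc)$ is a $\mathcal G$-integrand, and $g(y)=E^{\mathcal G}[f(y)]$ for all $y\in L^0(\mathcal G,Y)$.*

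Proof. The first claim follows from Theorem 2.1. For nonnegative Borel functions, the identity is the disintegration theorem [10, Theorem 6.4]. Each of $\hat f^\pm$ lies between two such functions which agree a.e. for the law of $(\zeta,y)$. So the identity holds for $\hat f^\pm$, and we subtract. Q.E.D.

We write $E^{\mathcal G}f$ for any $\mathcal G$-integrand with this property. If $w\geq0$ and $-w$ is an integrand, $E^{\mathcal G}w$ means $-E^{\mathcal G}(-w)$.

**3. Systems with multivalued dynamics.** Let $\{\Sigma_k\}_{k\ge0}$ be increasing sub-$\sigma$-fields of $\Sigma$, and put $E_k=E^{\Sigma_k}$. Let $X_k$ be nonempty Polish spaces. Write $X=\prod_kX_k$, $\bar X_k=X_0\times\dots\times X_k$ and $\bar x_k=(x_0,\dots,x_k)$. A "program" is a sequence $x$ with $x_k\in L^0(\Sigma_k,X_k)$. Given $\gamma\in L^0(\Sigma_0,X_0)$, our problem is

$$
(1)\qquad\left|\begin{array}{l}
J(x)=\int_\Omega L(\omega,x(\omega))\,d\mu\to\sup=M\\[2pt]
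\text{s.t. } x_0=\gamma,\quad x_{k+1}(\omega)\in F_{k+1}(\omega,x_k(\omega))\ \ \mu\text{-a.e.},\ k\ge0,\\[2pt]
\int_\Omega [L(x)^-+R^n(x)]\,d\mu<\infty\ \text{ for some } n\geq1 .
\end{array}\right.
$$

A program is "feasible" if it meets these constraints, and "optimal" if moreover $J(x)=M$. Throughout this section we assume:

- $H(F)$: each $F_k:\Omega\times X_{k-1}\to2^{X_k}$ has a $\Sigma_k$-analytic graph.
- $H(L)$: $L:\Omega\times X\to[-\infty,\infty]$ is a $\Sigma$-integrand.
- $H(R)$: $R^1\ge R^2\ge\dots\ge0$, and each $-R^n$ is a $\Sigma$-integrand on $\Omega\times X$.

The system has "horizon $N$" if $X_k$ is a single point and $F_k\equiv X_k$ for $k>N$.

With $R^n=0$, the last constraint discards only the programs whose expected payoff is $-\infty$ or undefined in the usual sense. In separable Banach spaces, $R^n=\sum_k\Phi(\|x_k\|/n)$ gives $L^p$ and Orlicz restrictions. Essentially bounded programs correspond to $R^n=0$ on $\{\sup_k\|x_k\|\le n\}$ and $R^n=\infty$ elsewhere.

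Let $U(\omega,x)=L(\omega,x)$ if $x$ obeys all the inclusions at $\omega$, and $U(\omega,x)=-\infty$ otherwise. Put $W^n=R^n+U^-$. Then $U$ and $-W^n$ are $\Sigma$-integrands. A program starting at $\gamma$ is feasible exactly when some $W^n(x)$ is integrable.

For $y\in L^0(\Sigma,X)$ set
$$A_k(y)=\bigcup_n\{E_kW^n(y)<\infty\},\qquad J_k(y)=\begin{cases}E_kU(y)&\text{on }A_k(y),\\-\infty&\text{elsewhere.}\end{cases}$$
Thus $A_k(y)=\{J_k(y)>-\infty\}\subseteq A_{k+1}(y)$, and the tower property gives
$$J_k(y)=E_kJ_{k+1}(y)\quad\text{on }A_k(y).\tag{2}$$
Also, $J_k(y)=J_k(y')$ on any set of $\Sigma_k$ on which $y=y'$.

For $z\in L^0(\Sigma_k,\bar X_k)$, let $\Gamma_k(z)$ consist of all $y$ with $\bar y_k=z$ and $y_j\in L^0(\Sigma_j,X_j)$ for $j>k$. As in the martingale approach to control (see El Karoui [6]), the global Bellman functions are
$$V_k(z)=\operatorname{ess\,sup}\{J_k(y):y\in\Gamma_k(z)\}.$$
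A "pointwise Bellman function" is any $\Sigma_k$-integrand $v_k$ such that
$$v_k(\omega,z(\omega))=V_k(z)(\omega)\quad\mu\text{-a.e., for every }z\in L^0(\Sigma_k,\bar X_k).\tag{3}$$
This notion does not involve $\gamma$.

We first construct such functions. The proof uses two known devices: closing a countable algebra under conditional probabilities (compare Hoover-Keisler [9]), and writing a randomized strategy as a mixture of pure ones (Aumann [1]).

**Proposition 3.1.** *If hypotheses $H(F)$, $H(L)$, $H(R)$ hold, then a pointwise Bellman function $v_k$ exists for every $k$.*

Proof. Write $U$ and all $-W^n$ with a common $\zeta$. By countably many successive enlargements, we obtain a countable algebra $\mathcal A\subseteq\Sigma$ with two properties. First, $\zeta$ is $\sigma(\mathcal A)$-measurable. Second, for $A\in\mathcal A$ and $j\ge0$, some version of $\mu(A|\Sigma_j)$ satisfies $\{\mu(A|\Sigma_j)>q\}\in\mathcal A$ for all rational $q$.

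Let $C=\{0,1\}^{\mathcal A}$ and $\xi=(1_A)_{A\in\mathcal A}$. For $c\in C$, let $c_j$ be its restriction to $\mathcal A\cap\Sigma_j$. Since $\zeta$ is a Borel function of $\xi$, we have $U=\hat U(\xi,\cdot)$ and $W^n=\hat W^n(\xi,\cdot)$, with $\hat U$ and $-\hat W^n\le0$ u.s.a. By the monotone class theorem, $\mu(A|\Sigma_j)=\mu(A|\xi_j)$ for $A\in\sigma(\xi)$. So $\xi$ and $\Sigma_j$ are conditionally independent given $\xi_j$.

A "rule" is a sequence $g=(g_j)_{j>k}$ of Borel maps $g_j:C\to X_j$, with $g_j(c)$ depending only on $c_j$. For $p\in\mathcal P(C)$ and $z\in\bar X_k$, put
$$\Psi(p,z,g)=\int\hat U(c,z,g(c))\,p(dc)$$
if $\int\hat W^n(c,z,g(c))\,p(dc)<\infty$ for some $n$. Otherwise put $\Psi(p,z,g)=-\infty$. With $\pi$ the conditional law of $\xi$ given $\Sigma_k$, define
$$v_k(\omega,z)=\sup\{\Psi(\pi(\omega),z,g):g\text{ is a rule}\}.\tag{4}$$

*Step 1: $v_k$ is a $\Sigma_k$-integrand.* Let $s_{j1},s_{j2},\dots$ list the maps $C\to X_j$ which depend on finitely many coordinates of $c_j$ and take values in a fixed countable dense set. For $\theta\in\Theta=\mathbb N^{\mathbb N\times\mathbb N}$, put $G_j(\theta,c)=\lim_i s_{j,\theta(j,i)}(c)$ if the limit exists, and $G_j(\theta,c)=s_{j1}(c)$ otherwise. Then $G$ is Borel and each $G(\theta,\cdot)$ is a rule.

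Given $p$ and a rule $g$, each $g_j$ is a limit in $p$-measure of maps from the list, and hence a $p$-a.e. limit of such maps. So $g=G(\theta,\cdot)$ $p$-a.e. for some $\theta$. Therefore
$$v_k(\omega,z)=\sup_\theta\Psi(\pi(\omega),z,G(\theta,\cdot)).$$
By Theorem 2.1, $\Psi(p,z,G(\theta,\cdot))$ is u.s.a. in $(p,z,\theta)$, and the claim follows.

*Step 2: $v_k(z)\le V_k(z)$.* Fix $z\in L^0(\Sigma_k,\bar X_k)$. Let $\eta$ be a $\Sigma_k$-measurable map into a Polish space, and let $g(e,c)$ be jointly Borel and a rule in $c$. Then $(z,g(\eta,\xi))\in\Gamma_k(z)$, and Lemma 2.2 gives
$$J_k(z,g(\eta,\xi))=\Psi(\pi,z,g(\eta,\cdot))\le v_k(z).\tag{5}$$
Take $g=G$ and let $\eta$ range over $L^0(\Sigma_k,\Theta)$. By Lemma 2.1, the essential supremum of the middle term is $v_k(z)$.

*Step 3: $V_k(z)\le v_k(z)$.* Suppose not. Then there are $y\in\Gamma_k(z)$, $n\geq1$, $a\in\mathbb R$ and $B\in\Sigma_k$ with $\mu(B)>0$ such that
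$$E_kW^n(y)\le n\quad\text{and}\quad J_k(y)>a>v_k(z)\quad\text{on }B.$$
Let $\eta=(z,1_B)$. For $j>k$, the vector $(\eta,y_{k+1},\dots,y_j)$ is $\Sigma_j$-measurable, so it is conditionally independent of $\xi$ given $\xi_j$. Hence the conditional law of $y_j$ given $(\eta,\xi,y_{k+1},\dots,y_{j-1})$ depends on $\xi$ only through $\xi_j$.

Write this kernel as the image of Lebesgue measure, in a variable $t_j\in[0,1]$, under a jointly Borel map [10, Lemma 3.22]. Successive substitution gives a Borel map $g(e,t,c)$, $t=(t_j)_{j>k}$, which is a rule in $c$. Put $y^t=(z,g(\eta,t,\xi))$. By induction on $j$, the law of $(\eta,\xi,y^t)$ under $\mu\otimes dt$ equals the law of $(\eta,\xi,y)$ under $\mu$.

In particular $\int dt\int_BW^n(y^t)\,d\mu\le n$. So for almost every $t$, $U(y^t)^-$ is integrable on $B$ and $B\subseteq A_k(y^t)$. The same bound justifies Fubini's theorem for $1_BU(y^t)$. Using (5), we get
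$$a\mu(B)<\int_BU(y)\,d\mu=\int dt\int_BU(y^t)\,d\mu=\int dt\int_BJ_k(y^t)\,d\mu\le a\mu(B),$$
a contradiction. Q.E.D.

From now on $v_k$ are any pointwise Bellman functions, and
$$h_k(\omega,z)=\sup\{v_{k+1}(\omega,z,a):a\in X_{k+1}\}.$$

**Proposition 3.2.** *If hypotheses $H(F)$, $H(L)$, $H(R)$ hold and $z\in L^0(\Sigma_k,\bar X_k)$, then:*

(a) *$V_k(z)\le E_kh_k(z)$, with equality on $\{V_k(z)>-\infty\}$;*

(b) *equality holds a.e. if all $R^n=0$ and $U(y)^+$ is integrable for every $y\in\Gamma_k(z)$;*

(c) *if a feasible program exists, then $M=\int_\Omega v_0(\gamma)\,d\mu$.*

Proof. (a) Write $h=h_k(z)$. The set $\Gamma_k(z)$ is the union of the sets $\Gamma_{k+1}(z,a)$ over $a\in L^0(\Sigma_{k+1},X_{k+1})$. So Lemma 2.1 and (3) give
$$h=\operatorname{ess\,sup}\{J_{k+1}(y):y\in\Gamma_k(z)\}.\tag{6}$$
Together with (2), this proves the inequality.

Now fix $y\in\Gamma_k(z)$. Elements of $\Gamma_k(z)$ can be pasted along sets of $\Sigma_{k+1}$, so the family in (6) is directed upwards. Choose $y^m\in\Gamma_k(z)$ with $J_{k+1}(y)\le J_{k+1}(y^m)\uparrow h$.

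The $y^m$ may violate the integrability requirement at time $k$, so we truncate them. Let $y^{m,n}$ equal $y^m$ on $B_{m,n}=\{E_{k+1}W^n(y^m)\le n\}$, and $y$ elsewhere. For $l\ge n$,
$$E_kW^l(y^{m,n})\le n+E_kW^l(y).$$
Thus $A_k(y)\subseteq A_k(y^{m,n})$. By (2), $V_k(z)\ge E_kJ_{k+1}(y^{m,n})$ on $A_k(y)$.

As $n\to\infty$, the sets $B_{m,n}$ increase to $\{J_{k+1}(y^m)>-\infty\}$. Hence $J_{k+1}(y^{m,n})\uparrow J_{k+1}(y^m)$. All these variables dominate $J_{k+1}(y)$, and $E_k[J_{k+1}(y)^-]<\infty$ on $A_k(y)$. Monotone convergence, first in $n$ and then in $m$, gives $V_k(z)\ge E_kh$ on $A_k(y)$. Countably many sets $A_k(y)$ cover $\{V_k(z)>-\infty\}$ up to a null set, which proves (a).

(b) Let $y'=y^m$ on the set where $m$ is the first index with $J_{k+1}(y^m)\ge-h^--1$. Under the present hypotheses $J_j(y')=E_jU(y')$ for all $j$, and the tower property holds on all of $\Omega$. So $V_k(z)\ge-E_k(h^-)-1$. Thus $V_k(z)>-\infty$ wherever $E_kh>-\infty$, and (a) applies.

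(c) Repeat the proof of (a) with $k=-1$. Take $\Sigma_{-1}$ trivial, replace $\Gamma_k(z)$ by $\Gamma_0(\gamma)$, and put $h=v_0(\gamma)$. Then (6) holds by (3), and $V_{-1}=M>-\infty$. Q.E.D.

For a finite horizon, the set $\{V_k(z)>-\infty\}$ is found by a second recursion. This makes the construction explicit.

**Proposition 3.3.** *Suppose hypotheses $H(F)$, $H(L)$, $H(R)$ hold and the horizon is $N$. Define*
$$w_N^n=E_NW^n,\qquad w_k^n=E_k\inf_{a\in X_{k+1}}w^n_{k+1}(\cdot,a),\qquad D_k=\{(\omega,z):\inf_nw_k^n(\omega,z)<\infty\}.$$
*Then pointwise Bellman functions are given by $v_k=-\infty$ outside $D_k$ and*
$$v_N=E_NU\ \text{ on }D_N,\qquad v_k=E_k\sup_{a\in X_{k+1}}v_{k+1}(\cdot,a)\ \text{ on }D_k,\quad k<N.$$

Proof. Apply Proposition 3.2(b) to the unconstrained problem with criterion $-W^n$. Backward induction shows that the $-w_k^n$ are its pointwise Bellman functions. That is,
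$$w_k^n(z)=\operatorname{ess\,inf}\{E_kW^n(y):y\in\Gamma_k(z)\}.$$
So $D_k$ is $\Sigma_k$-analytic, and $\{\omega:(\omega,z(\omega))\in D_k\}$ is the essential union of the sets $A_k(y)$, $y\in\Gamma_k(z)$. This union is $\{V_k(z)>-\infty\}$. Now (3) holds for $k=N$ by definition, and for $k<N$ by Proposition 3.2(a) and backward induction. Q.E.D.

We come to the main result. Its two conditions correspond to the "thrifty" and "equalizing" strategies of Dubins and Savage (see Sudderth [17]).

**Theorem 3.1.** *If hypotheses $H(F)$, $H(L)$, $H(R)$ hold and $x$ is a feasible program with $J(x)<\infty$, then $x$ is optimal for (1) if and only if*
$$v_k(\omega,\bar x_k(\omega))=E_kv_{k+1}(\omega,\bar x_{k+1}(\omega))\quad\mu\text{-a.e.},\quad k\ge0,\tag{7}$$
$$\lim_{k\to\infty}\int_\Omega v_k(\bar x_k)\,d\mu=J(x).\tag{8}$$
*If the horizon is $N$, then (7) for $k<N$ is by itself necessary and sufficient.*

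Proof. Put $Z_k=v_k(\bar x_k)$. By (3) and feasibility, $Z_k\ge E_kU(x)$. So $Z_k^-$ is integrable and $m_k=\int Z_k\,d\mu\ge J(x)$. Proposition 3.2 gives
$$Z_k=E_kh_k(\bar x_k)\ge E_kZ_{k+1},\qquad M=m_0\ge m_1\ge\dots\ge J(x).\tag{9}$$

$\Downarrow$: If $M=J(x)$, then every $m_k$ equals this finite number. This gives (8). The two sides of $Z_k\ge E_kZ_{k+1}$ have the same finite integral, which gives (7).

$\Uparrow$: By (7) the sequence $m_k$ is constant. By (8) and (9), $M=J(x)$.

If the horizon is $N$, then $Z_k=E_kU(x)$ for $k\ge N$. So (8) holds, and so does (7) for $k\geq N$. Q.E.D.

For additive data the Bellman functions depend only on the current state. Consider the hypothesis:

- $H(A)$: $L=\limsup_m\sum_{k\le m}L_k(\omega,x_k)$ and $R^n=\sum_kR_k^n(\omega,x_k)$. Here $L_k<\infty$ and $-R_k^n$ are $\Sigma_k$-integrands, and $R_k^n\ge R_k^{n+1}\ge0$. For horizon $N$, the terms with $k>N$ vanish.

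It implies $H(L)$ and $H(R)$. Let $\beta_k:\Omega\times X_k\to[-\infty,\infty]$ be the initial pointwise Bellman function of the system started at time $k$, whose data are $\Sigma_j,L_j,R_j^n,F_{j+1}$ for $j\ge k$.

**Corollary 3.1.** *If hypotheses $H(F)$, $H(A)$ hold and $x$ is feasible, then $v_k(\bar x_k)=\sum_{j<k}L_j(x_j)+\beta_k(x_k)$. Hence (7) is equivalent to*
$$\beta_k(\omega,x_k(\omega))=L_k(\omega,x_k(\omega))+E_k\beta_{k+1}(\omega,x_{k+1}(\omega))\quad\mu\text{-a.e.}\tag{10}$$

Proof. By feasibility, $S=\sum_{j<k}L_j(x_j)$ is finite, and so is $T^n=\sum_{j<k}R_j^n(x_j)$ for large $n$. Both are $\Sigma_k$-measurable. On $\Gamma_k(\bar x_k)$, the functions $U$ of the two systems differ by $S$, and their functions $W^n$ differ by at most $|S|+T^n$. So the sets $A_k(y)$ coincide and the variables $J_k(y)$ differ by $S$. Q.E.D.

The next result gives conditions under which the recursion of [12] needs no correction.

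**Corollary 3.2.** *Suppose hypotheses $H(F)$, $H(A)$ hold with horizon $N$ and $R^n=0$. Suppose $M$ is finite and $U(y)^+$ is integrable for each program $y$ starting at $\gamma$. Define*
$$\tilde\beta_N=L_N,\qquad\tilde\beta_k(\omega,x)=L_k(\omega,x)+E_k\sup\{\tilde\beta_{k+1}(\omega,a):a\in F_{k+1}(\omega,x)\}.\tag{11}$$
*Then a program which starts at $\gamma$ and obeys the inclusions is optimal if and only if it satisfies (10) with $\tilde\beta$ for $k<N$. If the suprema in (11) are attained, then an optimal program exists.*

Proof. Put $\tilde v_k=\sum_{j<k}L_j+\tilde\beta_k$ where the inclusions hold up to time $k$, and $\tilde v_k=-\infty$ elsewhere. Then $\tilde v_N=U$ and $\tilde v_k(z)=E_k\sup_a\tilde v_{k+1}(z,a)$. By Lemma 2.1, Proposition 3.2(b) and backward induction, $\tilde v_k(\bar y_k)=v_k(\bar y_k)$ for all programs $y$ starting at $\gamma$. Necessity now follows from Theorem 3.1.

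Conversely, suppose that $x_0=\gamma$ and $\tilde v_k(\bar x_k)=E_k\tilde v_{k+1}(\bar x_{k+1})$ for $k<N$. Since $U(x)^+$ is integrable, the tower property gives $\int U(x)\,d\mu=\int v_0(\gamma)\,d\mu=M$. So $x$ is feasible and optimal. When the suprema are attained, Lemma 2.1 produces such an $x$ one step at a time. Q.E.D.

Under the hypotheses of [12], $U$ has an integrable upper bound. So Corollary 3.2 contains Theorem 3.1 of [12], whose proof tacitly takes $M$ to be finite.

**Remark.** The sets $D_k$ cannot be omitted in general, even if $R^n=0$. Let $\Sigma_1$ be trivial. Let a finite nonintegrable $\eta\ge0$ be revealed at time 2, and an independent symmetric sign $\epsilon$ at time 3. Take $x_1=x_2=x_3\in\{0,1\}$, with the single utility $L_3=x_3(1+\epsilon\eta)$. The zero program is the only feasible one, so it is optimal. But (11) gives $\tilde\beta_0=1$ and $\tilde\beta_1(0)=0$.

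**4. Stochastic control with feedback constraints.** Let $Y_k$ be nonempty Polish control spaces. A "policy" consists of $x_k\in L^0(\Sigma_k,X_k)$ and $u_k\in L^0(\Sigma_k,Y_k)$. We consider
$$
(12)\qquad\left|\begin{array}{l}
J(x,u)=\int_\Omega L(x,u)\,d\mu\to\sup\\[2pt]
\text{s.t. }x_0=\gamma,\quad x_{k+1}=f_k(\omega,x_k,u_k),\quad u_k\in K_k(\omega,x_k)\ \ \mu\text{-a.e.},\\[2pt]
\int_\Omega[L(x,u)^-+R^n(x,u)]\,d\mu<\infty\ \text{ for some }n,
\end{array}\right.
$$
under the following hypothesis:

- $H(C)$: $f_k$ is $\Sigma_{k+1}\times\mathcal B(X_k\times Y_k)$-measurable, $K_k$ has a $\Sigma_k$-analytic graph, and $L,R^n$ satisfy $H(A)$ with $X_k\times Y_k$ in place of $X_k$.

**Theorem 4.1.** *If hypothesis $H(C)$ holds, then there are $\Sigma_k$-integrands $\psi_k$ on $\Omega\times X_k$, independent of $\gamma$, such that a feasible policy with $J(x,u)<\infty$ is optimal for (12) if and only if*
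$$\psi_k(x_k)=L_k(x_k,u_k)+E_k\psi_{k+1}(x_{k+1}),\quad k\ge0,$$
$$\lim_{k\to\infty}\int_\Omega\Big[\sum_{j<k}L_j(x_j,u_j)+\psi_k(x_k)\Big]d\mu=J(x,u).$$

Proof. Form a system (1) whose stages $2k$ and $2k+1$ both have the $\sigma$-field $\Sigma_k$. Their state spaces are $X_k$ and $X_k\times Y_k$. Put
$$F_{2k+1}(\omega,x)=\{x\}\times K_k(\omega,x),\qquad F_{2k+2}(\omega,x,u)=\{f_k(\omega,x,u)\},$$
and assign $L_k,R_k^n$ to stage $2k+1$. Hypotheses $H(F)$, $H(A)$ hold, and feasible programs correspond to feasible policies.

Let $\psi_k=\beta_{2k}$. By Corollary 3.1, the expression in square brackets is $Z_{2k}$. By (9), $Z_{2k}\ge E^{\Sigma_k}Z_{2k+2}$ and $M=m_0\ge m_2\ge\dots\ge J(x,u)$. Both implications now follow as in Theorem 3.1. Q.E.D.

For a finite optimal value, Corollary 3.2 applied to the same system gives Theorems 4.1 and 4.2 of [12].

**5. Rearrangement invariant spaces of programs.** We now show that the integral form of the restriction in (1) is essential.

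Let $\mathcal E$ be a rearrangement invariant Banach function space on $(0,1]$, with Lebesgue measure $\lambda$, in the sense of Bennett-Sharpley [2]. Thus $L^\infty\subseteq\mathcal E\subseteq L^1$. The norm is monotone, depends only on the distribution of $|f|$, and has the Fatou property: $0\le f_n\uparrow f$ implies $\|f_n\|\uparrow\|f\|$. We normalize so that $\|1\|=1$.

For a random variable $Z$ on any probability space, $\|Z\|$ is defined through its distribution, and $Z\in\mathcal E$ means $\|Z\|<\infty$. For a positive integer $m$,
$$P(|Z|>r)\le m\,P(|Z'|>r)\ \text{ for all }r>0\quad\Longrightarrow\quad\|Z\|\le m\|Z'\|.\tag{13}$$
Indeed, let $f$ be the decreasing rearrangement of $|Z'|$. Then $|Z|$ is dominated in distribution by a sum of $m$ disjoint translates of $f1_{(0,1/m]}$.

An "Orlicz space" is a set $L^\Phi=\{f:\int\Phi(|f|/n)\,d\lambda<\infty\text{ for some }n\}$. Here $\Phi:[0,\infty)\to[0,\infty]$ is convex, finite near $0$ and not identically zero, with $\Phi(0)=0$. This includes $L^\infty$.

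By an "$\mathcal E$-system" we mean a finite horizon system satisfying $H(F)$, $H(A)$ with $R^n=0$, in which feasibility also requires $\rho_k(x_k)\in\mathcal E$ for $k\le N$. The $\rho_k:X_k\to[0,\infty)$ are given Borel functions.

One $\mathcal E$-system of horizon 2 will serve as a test. Let $\Omega=[0,1)\times(0,1]$, with Lebesgue measure and points $\omega=(s,t)$. Let $\Sigma_0=\Sigma_1$ be generated by $s$ and the null sets, and let $\Sigma_2=\Sigma$. Take
$$X_0=[0,\infty)^{\mathbb N},\qquad X_1=X_0\times\{0,1\},\qquad X_2=[0,\infty).$$
For $a\in X_0$ and $t\in(2^{-i},2^{1-i}]$, $i\geq1$, put $Q(a,t)=a_i$. Define
$$F_1(\omega,a)=\{a\}\times\{0,1\},\qquad F_2(\omega,a,b)=\{bQ(a,t)\},\qquad L_1(a,b)=b,\qquad L_0=L_2=0.$$
The only integrability requirement is $x_2\in\mathcal E$. These multifunctions and utilities satisfy all the hypotheses of [12].

**Theorem 5.1.** *If $\mathcal E$ is a rearrangement invariant Banach function space on $(0,1]$ with the Fatou property, then the following are equivalent:*

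(i) *$\mathcal E$ coincides, as a set, with an Orlicz space.*

(ii) *Every $\mathcal E$-system has $\Sigma_k$-integrands $\beta_k$, with $\beta_N=L_N$, such that for every initial state $\gamma$, a feasible program of finite value is optimal if and only if it satisfies (10) for $k<N$.*

(iii) *The test system has $\Sigma_k$-integrands $\beta_k$, with $\beta_2=0$, such that for every $\gamma$, every optimal program satisfies (10) for $k=0,1$.*

Proof. (i)$\Rightarrow$(ii): Apply Theorem 3.1 and Corollary 3.1 with $R_k^n=\Phi(\rho_k/n)$. We may take $\beta_N=L_N$, because at every point $R_N^n$ is finite for large $n$.

(ii)$\Rightarrow$(iii) is immediate. We prove (iii)$\Rightarrow$(i) in three steps.

*Step 1: membership in $\mathcal E$ can be tested on sections.* Let $\gamma$ be a Borel function of $s$. A program obeying the inclusions amounts to the set $B\subseteq[0,1)$ on which $b=1$. It is feasible when $1_B(s)Q(\gamma(s),t)\in\mathcal E$, and its value is $\lambda(B)$. Denote the optimal value by $M(\gamma)$.

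If $B$ is optimal, then (10) gives $\beta_0(\gamma)=1_B$. After truncating $\beta_0$ to $[0,1]$, we therefore have $\int\beta_0(\gamma)\,d\mu=M(\gamma)$ whenever $M(\gamma)$ is attained.

For a constant state $a$, the value is attained. It is $1$ if $Q(a,\cdot)\in\mathcal E$, and by (13) it is $0$ otherwise. If $M(\gamma)$ is attained, then each rotation $\gamma(s+r)$, with addition modulo 1, has the same value, also attained. In that case Fubini's theorem gives
$$
\begin{aligned}
M(\gamma)&=\iiint\beta_0(s,t,\gamma(s+r))\,ds\,dt\,dr\\
&=\iiint\beta_0(s,t,\gamma(r))\,ds\,dt\,dr=\lambda\{r:Q(\gamma(r),\cdot)\in\mathcal E\}.
\end{aligned}\tag{14}
$$

Let $Z:\Omega\to[0,\infty)$ be Borel and nonincreasing in $t$, and take $\gamma(s)=(Z(s,2^{-i}))_{i\ge1}$. Then
$$Z(s,t)\le Q(\gamma(s),t)\le Z(s,t/2).$$
By (13), we may replace $Q(\gamma(s),t)$ by $Z(s,t)$ in all the membership statements above. We deduce:

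(a) If $Z\in\mathcal E$, then $Z(s,\cdot)\in\mathcal E$ for almost all $s$.

(b) If $Z(s,\cdot)\in\mathcal E$ for all $s$, then $1_B(s)Z\in\mathcal E$ for sets $B$ of measure arbitrarily close to 1.

In (a), the set $[0,1)$ is optimal, so (14) applies. For (b), the feasible sets are closed under finite unions. Let $B^*$ be a Borel version of their essential union. For the function $(1-1_{B^*})Z$, a set $B$ is feasible exactly when $\lambda(B\setminus B^*)=0$. Its optimum is thus attained at $B^*$, and (14) gives $\lambda(B^*)=1$. This proves (b).

*Step 2: uniform estimates for mixtures.* Let $f_1,\dots,f_m\ge0$ be simple nonincreasing functions on $(0,1]$, and let $p$ be a probability vector. Split $[0,1)$ into intervals $S_i$ of lengths $p_i$. For $I\subseteq\{1,\dots,m\}$ put
$$Z_{p,I}(s,t)=\sum_{i\in I}1_{S_i}(s)f_i(t),$$
and write $Z_p$ when $I$ is the whole index set. We claim that for a constant $\kappa$ depending only on $\mathcal E$,
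$$\kappa^{-1}\min_i\|f_i\|\le\|Z_p\|\le\kappa\max_i\|f_i\|.\tag{15}$$

Suppose the left inequality fails for every $\kappa$. After scaling, we get mixtures $Z^n$ with $\|Z^n\|\le2^{-n}$, all of whose sections $Z^n(s,\cdot)$ have norm at least $2^n$. Then $Z=\sum_nZ^n\in\mathcal E$, but no section of $Z$ lies in $\mathcal E$. Since $Z$ is integrable and monotone in $t$, its sections are finite everywhere outside a null set of $s$. Setting $Z=0$ on that set, we contradict (a).

For the right inequality we may assume $\|f_i\|\le1$. We first show that there is $\kappa_0$ such that, for every such family and every $p$,
$$\text{some } I\text{ satisfies }\quad p(I)\ge\tfrac34\quad\text{and}\quad\|Z_{p,I}\|\le\kappa_0.\tag{16}$$
Otherwise, choose a mixture $Z^n$ violating (16) for $\kappa_0=4^n$. All sections of $Z=\sum_{n\ge1}2^{-n}Z^n$ have norm at most 1, so by monotonicity they are finite everywhere. By (b), there is $B$ with $\lambda(B)\ge7/8$ and $\|1_BZ\|<\infty$.

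In the $n$-th mixture take $I=\{i:\lambda(B\cap S_i)\ge p_i/2\}$. Then $1-p(I)\le2(1-\lambda(B))\le1/4$. By (13),
$$4^n<\|Z_{p,I}\|\le2\|1_BZ^n\|\le2^{n+1}\|1_BZ\|.$$
This is impossible for large $n$, and (16) follows.

It remains to control the indices outside $I$. Assume $\|Z_p\|>0$, and consider the seminorm
$$\nu(\alpha)=\Big\|\sum_i\alpha_i1_{S_i}(s)f_i(t)\Big\|,\qquad\alpha\in\mathbb R^m.$$
By the Hahn-Banach theorem at $(1,\dots,1)$, there is $q$ with $\sum_iq_i=1$ and
$$\|Z_p\|\sum_iq_i\alpha_i\le\nu(\alpha)\quad\text{for all }\alpha.$$
Taking $\alpha_i=\pm1$ gives $\sum_i|q_i|\le1$. So $q$ is a probability vector.

Apply (16) to the same functions with the weights $p'=(p+q)/2$. The resulting set $I$ has $q(I)\ge1/2$. Since $p\le2p'$, (13) yields
$$\tfrac12\|Z_p\|\le\nu(1_I)=\|Z_{p,I}\|\le2\|Z_{p',I}\|\le2\kappa_0.$$
This proves (15).

*Step 3: construction of $\Phi$.* The two inequalities in (15) are known as $D^*$-convexity and $D$-convexity. The passage from them to an Orlicz space is due to Montgomery-Smith and Semenov [11, Section 6]. We include a direct argument.

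The function $\varphi(t)=\|1_{(0,t]}\|$ is nondecreasing and continuous on $(0,1]$, and $\varphi(t)/t$ is nonincreasing [2, Chapter 2, Section 5]. If $\varphi(0+)>0$, then $\mathcal E=L^\infty$ and we are done.

Otherwise, for $r\ge1$ choose $\tau(r)\in(0,1]$ with $\varphi(\tau(r))=1/r$. The function $\tau$ is decreasing. Put $\Phi_0(r)=1/\tau(r)$ for $r\geq 1$, and $\Phi_0(r)=0$ for $r<1$. Then $\Phi_0(r)/r$ is nondecreasing, because it equals $\varphi(\tau(r))/\tau(r)$ for $r\ge1$. Hence $\Phi(r)=\int_0^r\Phi_0(u)\,du/u$ is finite and convex, and
$$\Phi_0(r/2)\le\Phi(r)\le\Phi_0(r).$$

Let $g\neq0$ be a simple function which takes distinct values $r_i\ge1$ on sets of measure $a_i$ and vanishes elsewhere. Put
$$\delta=\int\Phi_0(g)\,d\lambda,\qquad f_i=r_i1_{(0,\tau(r_i)]},\qquad p_i=a_i\Phi_0(r_i)/\delta.$$
Each $f_i$ has norm 1, and $Z_p$ takes the value $r_i$ with probability $a_i/\delta$. Comparing distributions and using (15), we obtain
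$$\delta\le1\ \Rightarrow\ \|g\|\le\kappa,\qquad\qquad\delta\ge1\ \Rightarrow\ \|g\|\ge\kappa^{-1}.$$

If $f\in\mathcal E$, choose $n$ with $\|f/n\|<\kappa^{-1}$. Every such $g\le|f|/n$ then has $\int\Phi(g)\,d\lambda\le\delta<1$. Since $\Phi$ vanishes on $[0,1]$, monotone convergence gives $f\in L^\Phi$.

If $f\in L^\Phi$, then by convexity $\int\Phi(2|f|/n)\,d\lambda\le1$ for large $n$. Every such $g\le|f|/n$ then has $\delta\le1$, so $\|g\|\le\kappa$. The Fatou property gives $\|f/n\|\le\kappa+1$. Therefore $\mathcal E=L^\Phi$. Q.E.D.

**Remark.** The Lorentz spaces $L^{p,q}$, with $1<p<\infty$, $1\le q\le\infty$ and $q\ne p$, are not Orlicz spaces. Indeed, their function $\varphi$ is equivalent to $t^{1/p}$, and the only Orlicz space with this property is $L^p$. So the pointwise Bellman condition always holds for $L^p$-systems, while for weak $L^p$ it fails already in the two-period test system.
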